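\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\DeclareMathOperator{\new}{New}
\DeclareMathOperator{\conv}{conv}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\bullet$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\bf On the distance from necessity of Newton-polytope-type conditions for coercivity of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bajbar and Sekiguchi gave a posynomial and an affine-linear sufficiency condition for coercivity of a polynomial in $n$ variables. We ask by which factor these conditions can fall short of the best condition that uses the same coefficient data. For the posynomial condition with optimal barycentric coordinates the worst-case factor is exactly $n\tau$, where $\tau$ is the largest number of simplices in a regular triangulation of the gem. For the affine-linear condition, even after an optimal rescaling of the variables, it is finite if and only if the vertices at infinity are affinely independent. For the certificate by sums of nonnegative circuits, which refines both, it lies between $\delta$ and $2\delta$, where $\delta$ is the largest number of simplices at one vertex of such a triangulation. None of the bounds depends on the degree or on the number of gem degenerate terms. The proofs also show that, for fixed $d$, the worst-case multiplicative gap of AM/GM certificates for signomials with $m$ positive terms in $d$ variables has order $m^{\lfloor d/2\rfloor}$.
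\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $n\ge2$ and $\R[x]=\R[x_1,\dots,x_n]$. A polynomial $f\in\R[x]$ is coercive if $f(x)\to+\infty$ as $\|x\|\to+\infty$. This property guarantees that minima are attained, but it is NP-hard to decide \cite{AZ}, so one looks for conditions that can be read off the coefficients. Building on Bajbar and Stein \cite{BS}, Bajbar and Sekiguchi \cite{BSe} gave two such conditions. They showed that neither implies the other and that the posynomial one is necessary for circuit polynomials. Here we ask how much is lost when either condition is applied to a polynomial with many terms.

The article is organized as follows. In the rest of this section we recall the two conditions, make the question precise and discuss earlier work. In Section~\ref{sec:main}, after three lemmas, Theorem~\ref{thm:P} answers the question for the posynomial condition, Theorem~\ref{thm:S} treats a common refinement of the two conditions, and Theorem~\ref{thm:L} treats the affine-linear one. Corollaries~\ref{cor:nec} and \ref{cor:sig} give necessary conditions for coercivity and a version for signomials. Section~\ref{sec:fin} contains some final remarks.

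We use the terminology of \cite{BS,BSe}. For $f=\sum_{\alpha\in A(f)}f_\alpha x^\alpha$ with all $f_\alpha\neq0$, the \emph{Newton polytope at infinity} is $\new_\infty(f)=\conv(A(f)\cup\{0\})$, and $V=V(f)$ is the set of its nonzero vertices. By \cite[Th.~2.8]{BS} every coercive polynomial has the following properties, which we assume from now on.
\begin{itemize}
\item[(C1)] $V\subseteq2\N_0^n$.
\item[(C2)] $f_\alpha>0$ for all $\alpha\in V$.
\item[(C3)] $V$ meets every coordinate axis.
\end{itemize}
The \emph{gem} of $f$ is the union of the faces of $\new_\infty(f)$ which miss the origin. The letter $G$ will always denote a facet missing the origin. We put $V_G:=V\cap G$ and let $w_G$ be the vector with $\ip{w_G}{\cdot}=1$ on $G$. By (C3),
\begin{equation}\label{eq:new}
\new_\infty(f)=\{\gamma\in\R^n_{\ge0}\mid \ip{w_G}{\gamma}\le1\text{ for all }G\}.
\end{equation}
Thus the gem is the union of the facets $G$, and radial projection maps it homeomorphically onto a simplex. We call it \emph{simplicial} if every $G$ is a simplex.

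The exponents in $A(f)\setminus V$ which lie on the gem are called \emph{gem degenerate} and form the set $D=D(f)$. For $\beta\in D$ let $c_\beta:=\max\{0,-f_\beta\}$ if $\beta\in2\N_0^n$, and $c_\beta:=|f_\beta|$ otherwise. We put
\[
p(x):=\sum_{\alpha\in V}f_\alpha x^\alpha,\qquad q(x):=\sum_{\beta\in D}c_\beta x^\beta,
\]
and write $p^F$, $q^F$ for the parts of these sums with exponents in a set $F$.

For a point $\beta$ of the gem, the \emph{barycentric coordinates} of $\beta$ form the polytope
\[
\Lambda(\beta):=\Big\{\lambda\in\R^V_{\ge0}\ \Big|\ \sum_\alpha\lambda_\alpha=1,\ \sum_\alpha\lambda_\alpha\alpha=\beta\Big\}.
\]
They are supported on every face containing $\beta$. The \emph{minimal} barycentric coordinates of \cite{BSe} are those with affinely independent support, that is, the vertices of $\Lambda(\beta)$. The \emph{circuit number} \cite{IdW} of $\lambda\in\Lambda(\beta)$ is $\Theta(f,\lambda):=\prod_{\lambda_\alpha>0}(f_\alpha/\lambda_\alpha)^{\lambda_\alpha}$.

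\begin{theorem}[Sufficient conditions for coercivity, \mbox{\cite[Th.~2.2, 2.4]{BSe}}]\label{thm:BSe}\ \\
Let minimal $\lambda^\beta\in\Lambda(\beta)$, $\beta\in D$, be given. Each of the following implies that $f$ is coercive.
\begin{itemize}
\item[a)] $\sum_{\beta\in D}c_\beta\lambda^\beta_\alpha<f_\alpha$ for all $\alpha\in V$.
\item[b)] $\sum_{\beta\in D}c_\beta/\Theta(f,\lambda^\beta)<1$.
\end{itemize}
\end{theorem}

The posynomial condition b) is equivalent to an earlier one from \cite[Th.~3.4]{BS}. It is invariant under a rescaling $x_i\mapsto t_ix_i$ with $t_i>0$, whereas a) is not. To use both at full strength we optimize over all barycentric coordinates, and in a) also over the rescaling.

\begin{definition}[Test values]\label{def:tests}
With $\Theta_\beta:=\max_{\lambda\in\Lambda(\beta)}\Theta(f,\lambda)$ and
\[
C_\beta:=\Big\{b\in\R^V_{\ge0}\ \Big|\ x^\beta\le\sum_{\alpha}b_\alpha x^\alpha\text{ for all }x\in\R^n_{>0}\Big\}
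\]
we define
\begin{align*}
L(f)&:=\inf_{t\in\R^n_{>0},\ \lambda^\beta\in\Lambda(\beta)}\ \max_{\alpha\in V}\ \frac1{f_\alpha t^\alpha}\sum_{\beta\in D}c_\beta t^\beta\lambda^\beta_\alpha,\\
P(f)&:=\sum_{\beta\in D}\frac{c_\beta}{\Theta_\beta},\\
S(f)&:=\inf_{b^\beta\in C_\beta}\ \max_{\alpha\in V}\ \frac1{f_\alpha}\sum_{\beta\in D}c_\beta b^\beta_\alpha,\\
\rho(f)&:=\max_G\ \sup_{x\in\R^n_{>0}}\frac{q^G(x)}{p^G(x)}.
\end{align*}
We write $P_{\min}(f)$ for the variant of $P(f)$ which admits only minimal $\lambda$.
\end{definition}

For a simplicial gem, in particular for $n=2$, each $\Lambda(\beta)$ is a single point and $P_{\min}=P$. The value $S(f)$ is the threshold for $s$ above which $sp-q$ is a sum of nonnegative signomials with at most one negative term each \cite[Th.~3]{MCW}. This is the SAGE certificate of \cite{CS}, which is equivalent to the certificate by sums of nonnegative circuits (SONC), see \cite{IdW,MCW,Wang}.

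The value $\rho(f)$ is our benchmark. By Lemma~\ref{lem:rho}, $\rho(f)<1$ implies coercivity of $f$, whereas for $\rho(f)>1$ the polynomial $p-q$ is not coercive. Up to the borderline $\rho(f)=1$, the inequality $\rho(f)<1$ is therefore the weakest sufficient condition that depends only on $p$ and $q$, as those of Theorem~\ref{thm:BSe} do.

\begin{definition}[Loss factor]\label{def:loss}
Let $V$ be the vertex set at infinity of a polynomial with (C1)--(C3), and let $X\in\{L,P,P_{\min},S\}$. The loss factor $\kappa_X(V)$ is the supremum of $X(f)/\rho(f)$ over all $f$ with (C1)--(C3), $q\neq0$ and $V(f)=NV$ for some $N\in\N$.
\end{definition}

Thus we fix the shape of the Newton polytope at infinity and leave free the degree, the number of terms and the coefficients. It is not obvious that the loss factors are finite. We shall express them through regular triangulations, for which we refer to \cite{DRS}. For heights $h\in\R^V$ let
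\begin{align*}
\hat h(\beta)&:=\min_{\lambda\in\Lambda(\beta)}\sum_\alpha\lambda_\alpha h_\alpha,\\
Q_G(h)&:=\{y\in\R^n\mid\ip\alpha y\le h_\alpha\text{ for all }\alpha\in V_G\}.
\end{align*}
The polyhedron $Q_G(h)$ is pointed, and linear programming duality gives $\hat h(\beta)=\max_{y\in Q_G(h)}\ip\beta y$ for $\beta\in G$.

We call $h$ \emph{generic} if, for every $G$, no $n+1$ of the equations $\ip\alpha y=h_\alpha$, $\alpha\in V_G$, have a common solution. This excludes finitely many proper linear subspaces of $\R^V$. For generic $h$ the constraints active at a vertex of $Q_G(h)$ form a basis $\sigma\subseteq V_G$ of $\R^n$. We denote this vertex by $y_\sigma$ and the set of these bases by $T_h(G)$. The simplices $\conv\sigma$, $\sigma\in T_h(G)$, triangulate $G$, and $\hat h=\ip\cdot{y_\sigma}$ on $\conv\sigma$. The union $T_h$ of all $T_h(G)$ is a \emph{regular triangulation of the gem}, and its vertex set is $V$. Taking maxima over generic $h$ and over $\alpha\in V$, we put
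\[
\tau(V):=\max_h|T_h|,\qquad \delta(V):=\max_{h,\alpha}|\{\sigma\in T_h\mid\alpha\in\sigma\}|.
\]

The closest earlier results concern cases without any loss. A coefficient $c_\beta$ of a coercive polynomial is at most its circuit number if $\beta$ is the only gem degenerate exponent on a simplicial face \cite[Th.~2.29]{BS}, and \cite[Th.~2.6]{BSe} turns this into a characterization for circuit polynomials. AM/GM certificates of nonnegativity on $\R^n_{>0}$ are exact if there is one negative term \cite{CS,Wang}, or if the positive terms sit at the vertices of a simplex \cite{FK,IdW,MCW}. Recently Feliu, Ferrer and Telek \cite[Th.~B]{FFT} proved exactness if the negative exponents are interior points and lie in a common cell of every regular subdivision of the positive ones. Exactness fails in general \cite{MCW}. We are not aware of an earlier determination of the size of this failure, or of the loss in Theorem~\ref{thm:BSe}, in terms of the positive exponents.

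\section{Main results}\label{sec:main}

We first justify the benchmark. Part a) of the next lemma is a variant of classical estimates for polynomials that are nondegenerate with respect to their Newton polytope, see \cite{GV}. We call $f$ \emph{sign-aligned} if there is some $\xi\in\{\pm1\}^n$ with $f_\beta\xi^\beta<0$ for all $\beta\in D$. The polynomial $p-q$ is always sign-aligned. We write $\theta^wx:=(\theta^{w_i}x_i)_i$ and $e^y:=(e^{y_i})_i$.

\begin{lemma}[The benchmark]\label{lem:rho}\
\begin{itemize}
\item[a)] If $\rho(f)<1$, then $f$ is coercive.
\item[b)] If $\rho(f)>1$ and $f$ is sign-aligned, then $f$ is not coercive.
\end{itemize}
\end{lemma}

\proof a) Suppose that $f(x^k)$ is bounded above and $\|x^k\|\to\infty$. After a perturbation, $u^k:=(|x^k_i|)_i$ has positive entries. By (C2) and (C3) we have $p_k:=p(u^k)\to\infty$. There is a constant $C$ with $(u^k)^\gamma\le Cp_k$ for all $\gamma\in\new_\infty(f)$, since this holds at the vertices. We may thus assume that $(u^k)^\gamma/p_k$ converges for every $\gamma\in A(f)$.

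The set $B$ of exponents with a positive limit is nonempty, and the limit is also positive for the barycenter $\bar\gamma$ of $B$. If $\bar\gamma$ were on no facet $G$, then \eqref{eq:new} would give $\bar\gamma/\theta\in\new_\infty(f)$ for some $\theta\in(0,1)$, and $(u^k)^{\bar\gamma}\le(Cp_k)^\theta=o(p_k)$. Hence $\bar\gamma\in G$ for some $G$, which forces $B\subseteq G$. We arrive at the contradiction
\[
f(x^k)\ge p^G(u^k)-q^G(u^k)-o(p_k)\ge(1-\rho(f)-o(1))\,p_k\to\infty.
\]

b) Choose $G$ and $x\in\R^n_{>0}$ with $q^G(x)>p^G(x)$, and put $\tilde x:=(\xi_ix_i)_i$. Then $f(\theta^{w_G}\tilde x)/\theta\to p^G(x)-q^G(x)<0$ for $\theta\to\infty$.
\qed

The next lemma collects the duality statements we need. Parts a) and c) are instances of geometric programming duality \cite{DPZ} and of the description of the dual SAGE cone \cite{CS}, respectively.

\begin{lemma}[Duality]\label{lem:dual}\
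\begin{itemize}
\item[a)] Let $\beta\in D$. For $\lambda\in\Lambda(\beta)$ with support $W$ one has $\Theta(f,\lambda)x^\beta\le p^W(x)$ on $\R^n_{>0}$. If $F$ is the smallest face containing $\beta$, then $\Theta_\beta\,t^\beta=p^F(t)$ for some $t\in\R^n_{>0}$.
\item[b)] $\rho(f)\le S(f)\le\min\{L(f),P(f)\}$.
\item[c)] $\displaystyle S(f)=\sup_{h\in\R^V}\frac{\sum_{\beta\in D}c_\beta e^{\hat h(\beta)}}{\sum_{\alpha\in V}f_\alpha e^{h_\alpha}}$.
\end{itemize}
\end{lemma}

\proof a) The first claim is the weighted AM/GM inequality. As $\beta$ is in the relative interior of $F$, the convex function $y\mapsto p^F(e^y)e^{-\ip\beta y}$ has a minimizer $y$. Put $t:=e^y$. Stationarity says that $\lambda_\alpha:=f_\alpha t^\alpha/p^F(t)$, $\alpha\in V\cap F$, defines a point of $\Lambda(\beta)$. Its circuit number is $p^F(t)/t^\beta$, which is maximal by the first claim.

b) By AM/GM, $C_\beta$ contains $(f_\alpha/\Theta_\beta)_\alpha$ and all vectors $(\lambda_\alpha t^{\beta-\alpha})_\alpha$ with $\lambda\in\Lambda(\beta)$ and $t\in\R^n_{>0}$. This gives the second inequality. For the first, let $\beta\in G$ and $b\in C_\beta$. Inserting $\theta^{w_G}x$, dividing by $\theta$ and letting $\theta\to\infty$ yields $x^\beta\le\sum_{\alpha\in V_G}b_\alpha x^\alpha$. Summation over $\beta\in D\cap G$ gives $q^G\le S(f)p^G$.

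c) Denote the supremum by $s$. Given $h$ and $\beta$, linear programming duality provides $(y,y_0)$ with $\ip\alpha y+y_0\le h_\alpha$ on $V$ and $\ip\beta y+y_0=\hat h(\beta)$. Evaluation at $x=e^y$ shows $e^{\hat h(\beta)}\le\sum_\alpha b_\alpha e^{h_\alpha}$ for all $b\in C_\beta$. Hence $s\le S(f)$.

Conversely, consider the convex set $C:=\sum_\beta c_\beta C_\beta+\R^V_{\ge0}$. If $(sf_\alpha)_\alpha$ lies in its closure, then $S(f)\le s$. Otherwise there is some $z\ge0$ with $s\sum_\alpha f_\alpha z_\alpha<\inf_{b\in C}\ip zb$. After increasing $z$ slightly we have $z=e^h$ for some $h$. Let $\lambda^\beta$ attain $\hat h(\beta)$. By AM/GM the vector $b^\beta:=(\lambda^\beta_\alpha e^{\hat h(\beta)-h_\alpha})_\alpha$ lies in $C_\beta$. But
\[
\sum_\beta c_\beta\ip z{b^\beta}=\sum_\beta c_\beta e^{\hat h(\beta)}\le s\sum_\alpha f_\alpha z_\alpha,
\]
a contradiction.
\qed

In particular, each of the inequalities $L(f)<1$, $P(f)<1$ and $S(f)<1$ implies coercivity.

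All our lower bounds come from one family, whose coefficients are chosen as in Viro's patchworking (see \cite[Ch.~11]{GKZ}). Fix a generic $h$ and a rational $\epsilon\in(0,1)$. For $\sigma\in T_h$ and $\alpha\in\sigma$ let $\lambda^{\sigma,\alpha}$ give the weight $1-\epsilon+\epsilon/n$ to $\alpha$ and the weight $\epsilon/n$ to each other point of $\sigma$. Let $\beta(\sigma,\alpha)$ be the point with these barycentric coordinates. It lies in the relative interior of $\conv\sigma$. For $R>0$ put
\begin{equation}\label{eq:family}
g_R(x):=\sum_{\alpha\in V}e^{-Rh_\alpha}x^\alpha-\sum_{\sigma\in T_h}\sum_{\alpha\in\sigma}e^{-R\hat h(\beta(\sigma,\alpha))}x^{\beta(\sigma,\alpha)}.
\end{equation}
The exponents are rational. A substitution $x_i\mapsto x_i^N$ turns $g_R$ into a sign-aligned polynomial with vertex set $NV$ and changes none of the values in Definition~\ref{def:tests}, so we suppress it.

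\begin{lemma}[Extremal family]\label{lem:family}
For $R\to\infty$ the following hold.
\begin{itemize}
\item[a)] $\limsup\rho(g_R)\le1$.
\item[b)] $\liminf P(g_R)\ge n|T_h|\,\pi(\epsilon)$, where
\[
\pi(\epsilon):=(1-\epsilon+\epsilon/n)^{1-\epsilon+\epsilon/n}(\epsilon/n)^{(n-1)\epsilon/n}.
\]
\item[c)] If $\alpha_0\in V$ lies in $k$ simplices of $T_h$, then for every $K>0$
\[
\liminf S(g_R)\ge\frac{k\,e^{(1-\epsilon)K}}{e^K+|V|}.
\]
\item[d)] If $h$ is not the restriction of an affine function to $V$, then $L(g_R)\to\infty$.
\end{itemize}
\end{lemma}

\proof For $x\in\R^n_{>0}$ let $z_\alpha:=e^{-Rh_\alpha}x^\alpha$ be the terms of $p$. The term of $q$ belonging to $(\sigma,\alpha)$ is the geometric mean of the $z_{\alpha'}$, $\alpha'\in\sigma$, with weights $\lambda^{\sigma,\alpha}$. It occurs in $q^G$ only for $\sigma\in T_h(G)$. For such $\sigma$ and $\alpha'\in V_G\setminus\sigma$ write $\alpha'=\sum_{\alpha\in\sigma}u_\alpha\alpha$. Then
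\begin{equation}\label{eq:bend}
\log z_{\alpha'}-\sum_{\alpha\in\sigma}u_\alpha\log z_\alpha=-R\,\big(h_{\alpha'}-\ip{\alpha'}{y_\sigma}\big),
\end{equation}
and the last bracket is positive.

a) Fix $G$. Replacing $x$ by $\theta^{w_G}x$, we may assume $\max_{V_G}z_\alpha=1$, so that $p^G(x)\ge1$. By \eqref{eq:bend} there is some $\eta>0$, depending only on $V$ and $h$, such that the union of any two distinct members of $T_h(G)$ contains a point with $z_\alpha\le e^{-\eta R}$. So all $\sigma\in T_h(G)$ with at most one exception contain such a point, and each of their terms in $q^G$ is at most $e^{-\epsilon\eta R/n}$. The matrix $(\lambda^{\sigma,\alpha}_{\alpha'})_{\alpha,\alpha'\in\sigma}$ is doubly stochastic. By AM/GM, the $n$ terms of the exceptional $\sigma$ therefore add up to at most $\sum_{\alpha\in\sigma}z_\alpha\le p^G(x)$. Thus $\rho(g_R)\le1+n|T_h|e^{-\epsilon\eta R/n}$.

b) Let $\beta=\beta(\sigma,\alpha)$ with $\sigma\in T_h(G)$. As $\sigma$ is a basis, we can choose $x$ with $z=\lambda^{\sigma,\alpha}$ on $\sigma$. Then $c_\beta x^\beta=\pi(\epsilon)$, and $p^G(x)\to1$ by \eqref{eq:bend}. Lemma~\ref{lem:dual}\,a) gives $c_\beta/\Theta_\beta\ge\pi(\epsilon)/p^G(x)$. Now sum over the $n|T_h|$ pairs $(\sigma,\alpha)$.

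c) Let $h'$ arise from $Rh$ by adding $K$ to the height of $\alpha_0$. For large $R$ we have $T_{h'}=T_h$. Hence $c_\beta e^{\hat h'(\beta)}\ge e^{(1-\epsilon)K}$ for the $k$ points $\beta=\beta(\sigma,\alpha_0)$. The denominator in Lemma~\ref{lem:dual}\,c) at $h'$ is $e^K+|V|-1$.

d) Suppose that $L(g_R)<M$ along a sequence $R\to\infty$. Take corresponding $t$ and $\lambda^\beta$, and evaluate $z$ at $x=t$. Then
\begin{equation}\label{eq:Lbound}
c_\beta t^\beta\lambda^\beta_{\alpha'}\le Mz_{\alpha'}\quad\text{for all }\beta\in D,\ \alpha'\in V.
\end{equation}
Fix $\beta=\beta(\sigma,\alpha)$. The geometric mean of \eqref{eq:Lbound} with weights $\lambda^\beta$ gives
\[
e^{-R\hat h(\beta)}=c_\beta\le M\,\Theta(g_R,\lambda^\beta)\le M|V|\exp\Big(-R\sum_{\alpha'}\lambda^\beta_{\alpha'}h_{\alpha'}\Big).
\]
Thus $\sum_{\alpha'}\lambda^\beta_{\alpha'}h_{\alpha'}\to\hat h(\beta)$. The only minimizer in the definition of $\hat h(\beta)$ is $\lambda^{\sigma,\alpha}$, so $\lambda^\beta\to\lambda^{\sigma,\alpha}$. For large $R$, \eqref{eq:Lbound} now yields
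\[
\frac\epsilon{2n}\big(\max_\sigma z\big)^{\epsilon/n}\big(\min_\sigma z\big)^{1-\epsilon/n}\le M\min_\sigma z.
\]
Hence $\max_\sigma z/\min_\sigma z$ stays bounded for every $\sigma\in T_h$. Since $T_h$ is a connected complex with vertex set $V$, all ratios $z_\alpha/z_{\alpha'}$ stay bounded. By assumption there is some $u\in\R^V$ with $\sum u_\alpha=0$, $\sum u_\alpha\alpha=0$ and $\sum u_\alpha h_\alpha\ne0$. Then $\sum u_\alpha\log z_\alpha$ is bounded and equals $-R\sum u_\alpha h_\alpha$, a contradiction.
\qed

We come to the posynomial condition. Each of its summands is at most $\rho(f)$, and the point is that their sum is bounded independently of their number. The proof uses a random triangulation. Its heights are the Gumbel perturbations known from the estimation of partition functions \cite{HJ}, and the scaling argument in Step~2 is of the kind used for Poisson processes in \cite{MZ}.

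\begin{theorem}[Loss of the posynomial condition]\label{thm:P}
Every $f$ with (C1)--(C3) satisfies
\[
\rho(f)\ \le\ \sum_{\beta\in D}\frac{c_\beta}{\Theta_\beta}\ \le\ n\,\tau(V)\,\rho(f).
\]
The constant is optimal for every $V$, that is, $\kappa_P(V)=n\,\tau(V)$.
\end{theorem}

\proof The first inequality is in Lemma~\ref{lem:dual}\,b). Since $\pi(\epsilon)\to1$ for $\epsilon\to0$, parts a) and b) of Lemma~\ref{lem:family} give $\kappa_P(V)\ge n\tau(V)$. As $\tau(NV)=\tau(V)$, it remains to prove the second inequality.

Let $E_\alpha$, $\alpha\in V$, be independent exponential random variables with mean one, and put $h_\alpha:=\log(E_\alpha/f_\alpha)$. Then $h$ is almost surely generic, and $h_\alpha$ exceeds $v\in\R$ with probability $\exp(-f_\alpha e^v)$.

\emph{Step 1. For $\beta\in D$ one has $\E\,e^{\hat h(\beta)}\ge1/\Theta_\beta$.} Take $F$ and $t$ from Lemma~\ref{lem:dual}\,a). Every $\lambda\in\Lambda(\beta)$ is supported on $F$, so
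\[
\exp\Big(\sum_\alpha\lambda_\alpha h_\alpha\Big)=t^\beta\prod_\alpha\Big(\frac{E_\alpha}{f_\alpha t^\alpha}\Big)^{\lambda_\alpha}\ge t^\beta\min_{\alpha\in V\cap F}\frac{E_\alpha}{f_\alpha t^\alpha}.
\]
The minimum is exponentially distributed with mean $1/p^F(t)$. Hence $\E\,e^{\hat h(\beta)}\ge t^\beta/p^F(t)=1/\Theta_\beta$.

\emph{Step 2. For every $G$ one has}
\begin{equation}\label{eq:gamma}
\E\sum_{\sigma\in T_h(G)}p^G(e^{y_\sigma})=n\,\E\,|T_h(G)|.
\end{equation}
Fix any basis $\sigma\subseteq V_G$ and let $y_\sigma$ solve $\ip\alpha y=h_\alpha$, $\alpha\in\sigma$. This random vector has the density
\[
\phi(y)\exp\big(-p^\sigma(e^y)\big)\quad\text{with}\quad\phi(y):=|\det\sigma|\prod_{\alpha\in\sigma}f_\alpha e^{\ip\alpha y}.
\]
Given $y_\sigma=y$, the event $\sigma\in T_h(G)$ means that $h_\alpha>\ip\alpha y$ for all $\alpha\in V_G\setminus\sigma$. It has probability $\exp(-p^{V_G\setminus\sigma}(e^y))$. With
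\[
J(\theta):=\int_{\R^n}\phi(y)\exp\big(-\theta\,p^G(e^y)\big)\,dy,\qquad\theta>0,
\]
the probability of $\sigma\in T_h(G)$ is therefore $J(1)$. The translation of $y$ by $-(\log\theta)w_G$ divides $p^G(e^y)$ by $\theta$ and $\phi(y)$ by $\theta^n$. Hence $J(\theta)=\theta^{-n}J(1)$. In particular the Laplace transform $J$ is finite on $(0,\infty)$ and may be differentiated under the integral sign. The contribution of $\sigma$ to the left-hand side of \eqref{eq:gamma} is thus $-J'(1)=nJ(1)$. Summation over $\sigma$ proves \eqref{eq:gamma}.

\emph{Step 3.} For generic $h$, each $\beta\in D$ lies in $\conv\sigma$ for some $G$ and some $\sigma\in T_h(G)$. Then $c_\beta e^{\hat h(\beta)}$ is a term of $q^G(e^{y_\sigma})$. Consequently
\begin{equation}\label{eq:cover}
\sum_{\beta\in D}c_\beta e^{\hat h(\beta)}\le\sum_G\sum_{\sigma\in T_h(G)}q^G(e^{y_\sigma})\le\rho(f)\sum_G\sum_{\sigma\in T_h(G)}p^G(e^{y_\sigma}).
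\end{equation}
Taking expectations and using Steps 1 and 2, we obtain
\[
P(f)\le n\,\rho(f)\,\E|T_h|\le n\,\tau(V)\,\rho(f).
\]
This concludes the proof.
\qed

\begin{example}\label{ex:small}
For $n=2$ the gem is a path, so $\kappa_P(V)=2(|V|-1)$. For $|V|=2$ the constant is approached by $f=x^{2k}-x^{2k-1}y-xy^{2k-1}+y^{2k}$, which has $\rho(f)=1$ and $P(f)=(2k-1)^{1-1/(2k)}/k\to2$. The case $k=2$ belongs to the family of quartics in \cite[Ex.~2.8]{BSe}. For $n=3$ the gem is a disk, and Euler's formula gives $\kappa_P(V)=3(2|V|-b-2)$, where $b$ is the number of points of $V$ with a zero coordinate.
\end{example}

The number $n|T_h|$ is the sum, over all vertices, of the number of simplices at that vertex. The next theorem shows that passing from $P$ to $S$ replaces this sum by a maximum. Its proof majorizes $e^{\hat h}$ by a mixture of exponentials which is not too large on $V$. In one variable, approximations of this type go back to Erd\H os and K\H ov\'ari \cite{EK}. We also use the number
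\[
\delta^+(V):=\max_{h,\alpha}\ \sum_{G\ni\alpha}|T_h(G)|\ \ge\ \delta(V).
\]

\begin{theorem}[Loss of the SONC certificate]\label{thm:S}
For every $V$,
\[
\delta(V)\ \le\ \kappa_S(V)\ \le\ \min\{2\,\delta(V),\ \delta^+(V)\}.
\]
If the gem is simplicial or if $n\le3$, then $\kappa_S(V)=\delta(V)$.
\end{theorem}

\proof The lower bound follows from parts a) and c) of Lemma~\ref{lem:family} with $K=\epsilon^{-1/2}$ and $\epsilon\to0$. For the upper bounds we use Lemma~\ref{lem:dual}\,c), where by continuity it suffices to consider generic $h$.

Since $p^G(e^{y_\sigma})\le\sum_{\alpha\in V_G}f_\alpha e^{h_\alpha}$, inequality \eqref{eq:cover} gives $S(f)\le\delta^+(V)\rho(f)$. For a simplicial gem, $\delta^+=\delta$ is clear. For $n=3$ every $T_h(G)$ consists of $|V_G|-2$ triangles. If $\alpha\in V_G$ and $h_\alpha$ is low enough, all of them contain $\alpha$. So again $\delta^+=\delta$.

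It remains to show $S(f)\le2\delta(V)\rho(f)$. For $\alpha\in V_G$ and $v<h_\alpha$ let $Z_{G,\alpha}(v)$ be the vertex set of the slice $\{y\in Q_G(h)\mid\ip\alpha y=v\}$. We define a measure $\mu_G$ on $Q_G(h)$ by
\[
\int\psi\,d\mu_G:=\sum_{\alpha\in V_G}f_\alpha\int_{-\infty}^{h_\alpha}e^v\sum_{y\in Z_{G,\alpha}(v)}\frac{\psi(y)}{p^G(e^y)}\,dv.
\]

\emph{Step 1. One has}
\begin{equation}\label{eq:cost}
\sum_G\int p^G(e^y)\,d\mu_G(y)\le\delta(V)\sum_{\alpha\in V}f_\alpha e^{h_\alpha}.
\end{equation}
Fix $\alpha$ and let $h'$ arise from $h$ by lowering $h_\alpha$ to $v$. For all but finitely many $v$ the heights $h'$ are generic. The slice is the face of $Q_G(h')$ on which the constraint $\alpha$ is active, so its vertices correspond to the $\sigma\in T_{h'}(G)$ with $\alpha\in\sigma$. Hence $\sum_{G\ni\alpha}|Z_{G,\alpha}(v)|\le\delta(V)$, and integration over $v$ gives \eqref{eq:cost}.

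\emph{Step 2. For every $\beta\in G$ one has}
\begin{equation}\label{eq:half}
\int e^{\ip\beta y}\,d\mu_G(y)\ge\tfrac12\,e^{\hat h(\beta)}.
\end{equation}
For $s>0$ and $\alpha\in V_G$ put
\[
K_s:=\{y\in Q_G(h)\mid\ip\beta y\ge\hat h(\beta)-s\},\qquad m_\alpha:=\max_{y\in K_s}\ip\alpha y\le h_\alpha.
\]
On the polyhedron $K_s$ we have $p^G(e^y)\le M:=\sum_{\alpha\in V_G}f_\alpha e^{m_\alpha}$. Let $y^\star$ maximize $\ip\beta\cdot$ on $Q_G(h)$. Then $y^\star$ and $y^\star-sw_G$ lie in $K_s$, and $\ip\alpha{y^\star-sw_G}\le m_\alpha-s$. By convexity, $\ip\alpha\cdot$ takes on $K_s$ every value $v\in(m_\alpha-s,m_\alpha)$.

For such $v$ the slice meets $K_s$. It is a pointed polyhedron on which $\ip\beta\cdot$ is bounded above, so this function is maximized at one of its vertices, and that vertex lies in $K_s$. Thus $Z_{G,\alpha}(v)\cap K_s\ne\emptyset$, and
\[
\mu_G(K_s)\ge\frac1M\sum_{\alpha\in V_G}f_\alpha\int_{m_\alpha-s}^{m_\alpha}e^v\,dv=1-e^{-s}.
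\]
Now \eqref{eq:half} follows from Fubini's theorem:
\[
\int e^{\ip\beta y-\hat h(\beta)}\,d\mu_G(y)=\int_0^\infty e^{-s}\mu_G(K_s)\,ds\ge\int_0^\infty e^{-s}(1-e^{-s})\,ds=\frac12.
\]

\emph{Step 3.} By \eqref{eq:half}, the definition of $\rho(f)$ and \eqref{eq:cost},
\[
\sum_{\beta\in D}c_\beta e^{\hat h(\beta)}\le2\sum_G\int q^G(e^y)\,d\mu_G(y)\le2\,\delta(V)\,\rho(f)\sum_{\alpha\in V}f_\alpha e^{h_\alpha}.
\]
Lemma~\ref{lem:dual}\,c) concludes the proof.
\qed

\begin{example}\label{ex:cube}
Let $V=\{0,2\}^n\setminus\{0\}$. The gem consists of $n$ cubes of dimension $n-1$. A full-dimensional simplex spanned by vertices of such a cube has at least the fraction $1/(n-1)!$ of its volume, so $\tau(V)\le n!$. The staircase triangulation is regular and has $n!$ simplices, all containing $(2,\dots,2)$. Hence $\delta=\delta^+=\tau=n!$, which gives $\kappa_S(V)=n!$ and $\kappa_P(V)=n\cdot n!$.
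\end{example}

The affine-linear condition behaves differently, because one rescaling has to serve the whole gem. The identity $L=S$ below is a version of the known exactness for simplices, where all circuits can be chosen with a common minimizer (cf.\ \cite{FK} and \cite[Th.~5.5]{IdW}).

\begin{theorem}[Loss of the affine-linear condition]\label{thm:L}
If $V$ is affinely independent, then $L(f)=S(f)$ and $\kappa_L(V)=\delta(V)$. Otherwise $\kappa_L(V)=\infty$. The latter holds in particular whenever $|V|\ge n+2$.
\end{theorem}

\proof If $V$ is affinely dependent, there are generic heights which are not affine on $V$, and parts a) and d) of Lemma~\ref{lem:family} apply.

Let $V$ be affinely independent. Then the gem is simplicial and $\Lambda(\beta)=\{\lambda^\beta\}$. By Lemma~\ref{lem:dual}\,c), $S(f)$ is the supremum of
\[
\Phi(z):=\sum_{\beta\in D}c_\beta\prod_{\alpha\in V}(z_\alpha/f_\alpha)^{\lambda^\beta_\alpha}
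\]
on $\{z\in\R^V_{>0}\mid\sum_\alpha z_\alpha=1\}$. For $\epsilon>0$ the function $\Phi+\epsilon\sum_\alpha\log z_\alpha$ has a maximizer $z$ on this set. With a Lagrange multiplier $\nu$ it satisfies $z_\alpha\partial_\alpha\Phi(z)+\epsilon=\nu z_\alpha$ for all $\alpha$. Summation and Euler's identity give $\nu=\Phi(z)+\epsilon|V|\le S(f)+\epsilon|V|$.

By affine independence there are $C>0$ and $t\in\R^n_{>0}$ with $z_\alpha=Cf_\alpha t^\alpha$ for all $\alpha$. Then
\[
\sum_{\beta\in D}c_\beta t^\beta\lambda^\beta_\alpha=C^{-1}z_\alpha\partial_\alpha\Phi(z)\le\nu f_\alpha t^\alpha,
\]
so $L(f)\le S(f)+\epsilon|V|$. Lemma~\ref{lem:dual}\,b) and Theorem~\ref{thm:S} complete the proof.
\qed

For sign-aligned polynomials the sufficient conditions become necessary once their right-hand sides are enlarged.

\begin{corollary}[Necessary conditions for coercivity]\label{cor:nec}
A coercive sign-aligned polynomial $f$ satisfies
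\[
\sum_{\beta\in D(f)}\frac{|f_\beta|}{\Theta_\beta}\le n\,\tau(V(f))\qquad\text{and}\qquad S(f)\le2\,\delta(V(f)).
\]
For every $V$, the first constant is optimal among such $f$ with $V(f)=NV$, $N\in\N$.
\end{corollary}

\proof Lemma~\ref{lem:rho}\,b) gives $\rho(f)\le1$, so Theorems~\ref{thm:P} and \ref{thm:S} apply. For optimality, multiply the negative terms in \eqref{eq:family} by $1-\epsilon$. For large $R$ the result is coercive by Lemmas~\ref{lem:family}\,a) and \ref{lem:rho}\,a). Now use Lemma~\ref{lem:family}\,b) and let $\epsilon\to0$.
\qed

\begin{remark}
Some assumption on the signs is needed here. The coercive form $(x-y)^{2k}+x^{2k}+y^{2k}$ has $\tau=1$ and $\rho\ge q(1,1)/p(1,1)=2^{2k-3}$.
\end{remark}

Next we return to minimal barycentric coordinates, that is, to the literal form of Theorem~\ref{thm:BSe}\,b).

\begin{corollary}[Minimal barycentric coordinates]\label{cor:min}
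For every $V$,
\[
n\,\tau(V)\le\kappa_{P_{\min}}(V)\le2\,|V|\,\delta(V),
\]
with equality on the left if the gem is simplicial.
\end{corollary}

\proof In view of $P\le P_{\min}$ and Theorem~\ref{thm:P}, only the upper bound needs a proof. Put $h_\alpha:=-\log f_\alpha$ and let $\lambda^\beta$ be a vertex of $\Lambda(\beta)$ attaining $\hat h(\beta)$. Then $\Theta(f,\lambda^\beta)\ge e^{-\hat h(\beta)}$. Lemma~\ref{lem:dual}\,c) gives $P_{\min}(f)\le|V|\,S(f)$, and Theorem~\ref{thm:S} applies.
\qed

For $n=3$ the two bounds are linear and at most quadratic in $|V|$, respectively. The following example shows that the quadratic order occurs, so that insisting on minimal coordinates has a real cost.

\begin{example}\label{ex:min}
Let $n=3$ and $m\ge2$. Let $G$ be a polygon with vertices $\alpha_0,\dots,\alpha_{m+1}\in2\N^3$ of equal coordinate sum, and let $V$ consist of these points and $2e_1,2e_2,2e_3$. Choose $h$ such that all $m$ triangles $\sigma\in T_h(G)$ contain $\alpha_0$. Among the negative terms of \eqref{eq:family} keep only those with the exponents $\beta_\sigma:=\beta(\sigma,\alpha_0)$, $\sigma\in T_h(G)$.

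Let $\eta>0$. For small $\epsilon$ and large $R$, the proof of Lemma~\ref{lem:family} gives $\rho\le1+\eta$. It also gives points $x_\sigma$ at which the term $\beta_\sigma$ of $q$ is at least $1-\eta$, the term $\alpha_0$ of $p$ is at most $1$, and the other terms of $p^G$ add up to at most $\eta$.

Now replace $\alpha_0$ by $m$ nearby rational points such that $G$ becomes a $(2m+1)$-gon, and share the coefficient of $\alpha_0$ equally among them. As the $\beta_\sigma$ are in the relative interior of $G$, the supremum defining $\rho$ can be restricted to a compact set of $x$, uniformly for small perturbations. If the new vertices are close enough to $\alpha_0$, we thus have $\rho\le1+2\eta$, and $p^W(x_\sigma)\le3/m+2\eta$ for every set $W$ of at most three vertices of $G$. Lemma~\ref{lem:dual}\,a) yields
\[
P_{\min}\ge\frac{m(1-\eta)}{3/m+2\eta}.
\]
For small $\eta$, and after clearing denominators, we obtain a vertex set $V'$ with $|V'|=2m+4$ and $\kappa_{P_{\min}}(V')\ge m^2/4$. In contrast, Example~\ref{ex:small} gives $\kappa_P(V')=12m+9$.
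\end{example}

Finally we record what the proofs give for nonnegativity. Let $d\ge1$ and let $A\subseteq\R^d$ be a finite, affinely spanning set, not necessarily in convex position. Define $\tau(A)$ and $\delta(A)$ as before through the regular triangulations of the point configuration $A$.

\begin{corollary}[Signomials]\label{cor:sig}
Let $p=\sum_{\alpha\in A}a_\alpha x^\alpha$ and $q=\sum_\beta c_\beta x^\beta$ be finite sums with positive coefficients and real exponents, and let $q\le p$ on $\R^d_{>0}$. Then
\[
\sum_\beta\ \sup_{x\in\R^d_{>0}}\frac{c_\beta x^\beta}{p(x)}\le(d+1)\,\tau(A),
\]
and $2\delta(A)\,p-q$ has a SAGE certificate. For every $A$, the first constant is optimal, and the second cannot be replaced by a number below $\delta(A)$. For fixed $d$, the largest value of $\delta(A)$ with $|A|=m$ has order $m^{\lfloor d/2\rfloor}$.
\end{corollary}

\proof The inequality $q\le p$ forces the exponents of $q$ into $\conv A$. Put $n:=d+1$, multiply $p$ and $q$ by $x_n$, and replace the gem by the single polytope $G:=\conv V$ with $V=V_G:=A\times\{1\}$ and $w_G=e_n$. Then $\rho\le1$. The proofs of Lemma~\ref{lem:dual}, of Lemma~\ref{lem:family}\,a)--c) and of the inequalities $P\le n\tau\rho$ and $S\le2\delta\rho$ use neither integrality of the exponents nor convex position of $V_G$. The infimum defining $S$ is attained, since the sets $C_\beta$ are closed and the relevant $b^\beta$ are bounded. This gives both upper bounds.

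The proof of Lemma~\ref{lem:family}\,b) bounds the suprema in the statement from below, so the first constant is optimal. For small $\epsilon$ the negative exponents in \eqref{eq:family} are not in $V$. By \cite[Th.~3]{MCW}, a SAGE signomial has a decomposition without cancellation, with one summand for each negative term. Hence a SAGE certificate for $sp-q$ implies $S\le s$, and Lemma~\ref{lem:family}\,c) gives the lower bound $\delta(A)$.

As in Step~1 of the proof of Theorem~\ref{thm:S}, $\delta(A)$ counts the vertices of a $d$-dimensional polyhedron with fewer than $m$ facets. It is thus $O(m^{\lfloor d/2\rfloor})$ by the upper bound theorem \cite{McM}. For $d\ge2$ this order is attained by a cyclic polytope with $m-1$ vertices, triangulated from one interior point. For $d=1$ the claim is trivial.
\qed

\section{Final remarks}\label{sec:fin}

The two conditions of \cite{BSe} are logically independent, but Theorems~\ref{thm:P} and \ref{thm:L} allow us to compare their worst cases. If $V$ is affinely independent, the rescaled affine-linear condition is as strong as the full SONC certificate. For every other $V$ it can be off by an arbitrarily large factor, whereas the single posynomial inequality never loses more than $n\tau(V)$, however many gem degenerate terms are present. By Example~\ref{ex:min}, on non-simplicial facets it pays to use the numbers $\Theta_\beta$, each of which is the value of one geometric program.

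Two constants remain undetermined. For $n\ge4$ and a non-simplicial gem, Theorem~\ref{thm:S} gives $\kappa_S(V)$ in general only up to a factor of two, and we know no $V$ with $\kappa_S(V)>\delta(V)$. For non-simplicial gems we also have only the bounds of Corollary~\ref{cor:min} for $\kappa_{P_{\min}}(V)$. Moreover, the polynomials \eqref{eq:family} have large degrees and coefficients of very different sizes, and it would be of interest to know how fast the loss of the posynomial condition approaches $n\tau(V)$ as the dilation $N$ grows.

\end{document}
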